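\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}

\title{Mean-Square Limits of Linear Memoryless Sequence-Based Control with
I.I.D.\ Delays and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how unstable a linear plant may be if it is to be stabilized in mean
square by buffered input sequences, when delays and dropouts are i.i.d.\ and
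each packet is a fixed linear function of the current state. For a plant of
order $n$ with $m$ inputs and for horizon length $N$, the spectral radius cannot
exceed $40m\,(r_1\cdots r_\nu)^{-1/(2\nu)}$. Here $\nu=\min(n,N)$, and $r_l$ is
the probability that a packet is lost or is at least $l$ steps late. For every
delay distribution, single-input plants exist which meet this bound up to the
factor $40$. Horizons beyond the plant order therefore raise the single-input
limit by at most a constant factor. For first-order plants and sufficiently
small $r_1$, the best bound in terms of $r_1$ is exactly $1+r_1^{-1/2}$,
compared with $r_1^{-1/2}$ without a buffer. We also show that the stability
theorem of Quevedo and Jurado fails in the presence of delays.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a \emph{Networked Control System} (NCS), control packets may be late or may
not arrive at all. \emph{Sequence-based Control} (SBC) responds by placing $N$
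tentative inputs in each packet and buffering them at the actuator. Quevedo and
Jurado \cite{quejur} proposed a particularly simple formulation, in which the
sequence is obtained by running a nominal feedback law on predicted states.
Their controller is \emph{memoryless}: a packet is a fixed function of the
current plant state. According to their stability condition, a packet which is
less than $N$ steps late can still be put to full use. If so, a long horizon
would neutralize any bounded delay.

Other SBC designs use more information. The optimal controllers of Fischer et
al.\ \cite{fishek} store past packets and receive acknowledgments. For these,
\cite{fisdol} gives separate sufficient conditions for bounded and for unbounded
cost, and bounds on the sequence length needed. Prediction consistent schemes,
see, e.g., \cite{grupan,optdel}, keep records so that the inputs assumed by the
controller are those which the plant receives. Stabilizability over random
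delays has also been studied for receivers which combine the arriving data
linearly \cite{suli}. For memoryless feedback, the limitation known to us
concerns a constant delay $d$: the loop $x(k+1)=ax(k)+Kx(k-d)$ can be made
stable if and only if $|a|<1+1/d$ \cite{levmay,kurukl}. With random delays,
there are $N$ gains to choose, and $N$ is arbitrary. We are not aware of an
earlier result which determines what this freedom can achieve.

In the present work, we answer this question for linear plants, linear
memoryless controllers, i.i.d.\ delays and dropouts, and mean-square stability.
Theorem~\ref{thm:main} bounds the spectral radius of every plant which can be
stabilized. For single-input plants, the bound is tight up to an absolute
constant, for every distribution, plant order and horizon. It stops improving
once the horizon reaches the plant order. Theorem~\ref{thm:scalar} is an exact
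result for first-order plants when late and lost packets are sufficiently rare:
buffering can then enlarge the admissible pole by one, and no more. Both bounds
allow the gains to be tuned to the distribution, and they carry over to
differentiable non-linear loops in the sense of Remark~\ref{rem:nonlinear}.
Thus, the condition of \cite{quejur}, which we show to be invalid when there are
delays, cannot be recovered in mean square by another controller of the same
kind. In contrast, periodic gains remove the limitation.

\paragraph*{Notation}
The positive integers are $\N$, and $\N_0\eq\N\cup\{0\}$. We use $|x|$ for the
Euclidean norm, $\|A\|$ for the induced norm, and $\sr(A)$ for the spectral
radius. The symbols $\Prob$, $\E$, $\Var$ and $\ind\{\cdot\}$ stand for
probability, expectation, variance and indicator, and $\otimes$ for the
Kronecker product.

\section{NCS Architecture}
\label{sec:architecture}
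The plant has state $x\in\R^n$ and input $u\in\R^m$, with
\begin{equation}
  \label{eq:plant}
  x(k+1)=Ax(k)+Bu(k),\quad k\in\N_0 .
\end{equation}

\subsubsection{Network and Buffer}
We adopt the network of \cite{quejur}. The packet formed at time $t$ holds
tentative inputs $u(t+l;t)$, $0\le l<N$, and reaches the actuator at time
$t+\tau(t)$. A dropout on either the sensor or the actuator link is represented
by $\tau(t)=\infty$. The following is assumed throughout.

\begin{ass}
  The delays $\tau(t)\in\N_0\cup\{\infty\}$ are i.i.d.
\end{ass}

The buffer retains the packet with the latest time-stamp. Its \emph{age} is
\begin{equation*}
  \theta(k)\eq\inf\{l\in\N_0\colon \tau(k-l)\le l\}.
\end{equation*}
The actuator applies $u(k;k-\theta(k))$ if $\theta(k)<N$, and zero otherwise. To
describe an initially empty buffer, we let $t$ range over $\Z$ and fill all
packets of negative times with zeros. Put $p_\infty\eq\Prob\{\tau(t)=\infty\}$
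and
\begin{equation*}
  r_l\eq\Prob\{\tau(t)\ge l\},\qquad R_l\eq r_1r_2\cdots r_l,\qquad R_0\eq 1 .
\end{equation*}
The event
\begin{equation}
  \label{eq:age}
  \{\theta(k)\ge l\}=\{\tau(k+1-i)\ge i,\ 1\le i\le l\}
\end{equation}
has probability $R_l$. Since $r_l$ is non-increasing, so is $R_l^{1/l}$.

\subsubsection{Memoryless Controllers}
We consider all controllers of the form
\begin{equation}
  \label{eq:controller}
  u(t+l;t)=K_lx(t),\quad 0\le l<N,
\end{equation}
with arbitrary $K_l\in\R^{m\times n}$, and set $K_l\eq 0$ for $l\ge N$. For a
nominal law $\kappa(x)=Kx$, the \emph{emulation-based} controller of
\cite{quejur} is the special case $K_l=K(A+BK)^l$.

The closed loop satisfies $x(k)=X(k)x(0)$, where $X(0)=I$, $X(t)=0$ for $t<0$,
and, for $k\in\N_0$,
\begin{equation}
  \label{eq:loop}
  X(k+1)=AX(k)+\sum_{l=0}^{k}\ind\{\theta(k)=l\}\,BK_lX(k-l).
\end{equation}
The matrix $X(t)$ depends only on $\tau(0),\dots,\tau(t-1)$, whereas
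$\{\theta(k)=l\}$ depends only on $\tau(k-l),\dots,\tau(k)$. The two random
factors in each summand are therefore independent. This remains true if each
delay is conditioned to lie in a set of its own, a fact which we use repeatedly.

\begin{defi}[Mean-Square Stability]
  The NCS is mean-square stable (MSS) if
  $\sum_{k=0}^\infty\E\|X(k)\|^2<\infty$.
\end{defi}

If the first $k$ packets are lost, then $X(k)=A^k$. Hence, stability requires
\begin{equation}
  \label{eq:loss}
  \sr(A)^2p_\infty<1 .
\end{equation}

\begin{rem}[Non-linear loops]
  \label{rem:nonlinear}
  Let $x(k+1)=f(x(k),u(k))$ and $u(t+l;t)=\kappa_l(x(t))$, where $f$ and the
  $\kappa_l$ vanish and are differentiable at the origin. Suppose that
  $\sum_k\E|x(k)|^2\le C|x(0)|^2$ for all small $x(0)$. For $x(0)=s\chi$ and
  $s\to0$, the chain rule gives $x(k)/s\to X(k)\chi$ along every delay
  realization, with $A$, $B$ and $K_l$ the Jacobians. By Fatou's lemma,
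  \eqref{eq:loop} is MSS. All our necessary conditions thus apply to the
  Jacobian $A$. They make no claim about non-differentiable controllers or about
  weaker stability notions.
\end{rem}

\section{Deterministic Comparison Models}
\label{sec:models}
A simple necessary condition results from conditioning on all packets having the
same delay $d$. It involves only $\Prob\{\tau(t)=d\}$, which may be tiny or
zero for every relevant $d$. We will instead derive two conditions which involve
the tails $r_l$. Let
\begin{equation*}
  \nu\eq\min(n,N).
\end{equation*}

The first lemma averages \eqref{eq:loop} with respect to a \emph{signed}
measure. The measure is chosen so that the network acts as a constant delay of
$\nu$ steps, even if no packet ever has that delay.

\begin{lem}
  \label{lem:signed}
  Suppose that the NCS is MSS, that $R_\nu>0$, and that $N\le n$ or
  $r_n\le r_1/2$. Then $I-zA-z^{\nu+1}BK_\nu$ is non-singular for all complex
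  $z$ with $|z|^2\le R_\nu^{1/\nu}/20$.
\end{lem}
\begin{IEEEproof}
  See Appendix~\ref{app:signed}.
\end{IEEEproof}

Feedback which is delayed by $n$ steps cannot alter the coefficients of
$\det(I-zA)$; it can only append terms of higher order. The next lemma limits
what such terms can accomplish. It is an elementary estimate of the classical
kind for zeros of truncated polynomials.

\begin{lem}
  \label{lem:section}
  Let $F$ be an $n\times n$ matrix, and let $f$ be a polynomial of degree at
  most $M$ with $f(z)=\det(I-zF)+O(z^{n+1})$. If $f$ has no zeros in $|z|<s$,
  then
  \begin{equation*}
    s\cdot\sr(F)\le 1+\frac{15}{4}\,\frac{M}{n+1}.
  \end{equation*}
\end{lem}
\begin{IEEEproof}
  See Appendix~\ref{app:section}.
\end{IEEEproof}

Lemma~\ref{lem:signed} leaves out networks in which most late packets are at
least $n$ steps late. For these we use periodic comparison models, one for each
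range of delays $[jn,(j+1)n)$.

\begin{lem}
  \label{lem:periodic}
  If the NCS is MSS, then $\sr(A)^2r_n\le 266\,m^2$.
\end{lem}
\begin{IEEEproof}
  See Appendix~\ref{app:periodic}.
\end{IEEEproof}

\section{Stability Limits}
\label{sec:limits}
The three lemmas lead to our main result.

\begin{thm}
  \label{thm:main}
  Fix $n,m,N\in\N$ and any distribution of the i.i.d.\ delays, and let
  $\nu=\min(n,N)$.
  \begin{enumerate}
  \item If the NCS \eqref{eq:plant}, \eqref{eq:controller} is MSS, then
    \begin{equation}
      \label{eq:main}
      \sr(A)\,R_\nu^{1/(2\nu)}\le 40\,m .
    \end{equation}
  \item For every $\lambda>0$ with $\lambda R_\nu^{1/(2\nu)}<1$, there is a
    controllable single-input plant of order $n$ with $\sr(A)=\lambda$ for which
    an emulation-based controller makes the NCS MSS.
  \end{enumerate}
\end{thm}
\begin{IEEEproof}
  See Appendix~\ref{app:main}.
\end{IEEEproof}

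Consider the supremum of $\sr(A)$ over all single-input plants of order $n$
which some controller \eqref{eq:controller} stabilizes. For every $N\ge n$, it
lies between $R_n^{-1/(2n)}$ and $40R_n^{-1/(2n)}$. Up to this factor, it does
not matter whether a packet is $n$ steps late or is lost. Nor do arbitrary gains
improve on emulation by more than this factor. An individual plant may still
benefit from a longer horizon, but only within \eqref{eq:main}.

For first-order plants we can be more precise. Write $A=a$. If $N=1$, then
$\E x(k)^2$ is multiplied at each step by $r_1a^2+(1-r_1)(a+BK_0)^2$. For
$B\ne0$, the limit without buffering is therefore $|a|<r_1^{-1/2}$.

\begin{thm}
  \label{thm:scalar}
  Let $n=1$.
  \begin{enumerate}
  \item There is an absolute constant $r_*>0$ such that, for every $N$ and every
    distribution with $0<r_1\le r_*$, mean-square stability of
    \eqref{eq:plant}, \eqref{eq:controller} implies
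    \begin{equation}
      \label{eq:scalar}
      |a|<1+r_1^{-1/2}.
    \end{equation}
  \item Let $r_1\in(0,1]$, $\tau(t)\in\{0,1\}$, $N\ge2$ and $B\neq0$. If
    \eqref{eq:scalar} holds, then an emulation-based controller makes the NCS
    MSS.
  \end{enumerate}
\end{thm}
\begin{IEEEproof}
  See Appendix~\ref{app:scalar}.
\end{IEEEproof}

These limits come from the controller structure, and not from the buffer or from
the absence of acknowledgments. To see this, it suffices to adapt the known
act-and-wait idea \cite{insste}.

\begin{prop}
  \label{prop:clock}
  Suppose that $(A,B)$ is controllable and that \eqref{eq:loss} holds. For all
  sufficiently large $N$, the NCS can be made MSS by letting the gains in
  \eqref{eq:controller} depend on $t \bmod N$.
\end{prop}
\begin{IEEEproof}
  See Appendix~\ref{app:clock}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}
\begin{ex}[The condition of \cite{quejur}]
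  Let $x(k+1)=ax(k)+u(k)$, $x(0)=1$, $\kappa(x)=-ax$ and $V(x)=x^2$. The
  assumptions of \cite[Thm.~1]{quejur} hold with contraction rate $\rho=0$ and
  growth rate $\alpha=a^2$, and the quantity $\Omega$ defined there equals $r_N$.
  That theorem therefore asserts stochastic stability whenever $a^2r_N<1$.

  Take $a=2$, $N\ge2$, $\Prob\{\tau(t)=1\}=0.9$ and $p_\infty=0.1$, so that
  $a^2r_N=0.4$. The packets are $(-2x(t),0,\dots,0)$, and their first entry is
  never applied. Hence $x(k)=2^k$, and the loop is unstable in every sense. The
  error lies in the proof of \cite[Lemma~3]{quejur}, which equates the plant
  state with the prediction underlying the buffered packet. This is correct for
  channels which only drop packets. A delayed packet, however, was computed as
  if its early entries had been applied.

  The failure is not due to a poor choice of $\kappa$. Keep
  $\tau(t)\in\{1,\infty\}$, and take $a>40$ and $p_\infty<a^{-2}$. Then
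  $a^2r_N<1$ for all $N\ge2$, yet by Theorem~\ref{thm:main} no gains and no
  horizon give mean-square stability.
\end{ex}

\begin{ex}[Bounded delays]
  Let $\tau(t)$ be uniform on $\{0,\dots,d\}$, with $d\ge 2n-1$. Then
  $r_n\ge1/2$, so \eqref{eq:main} requires $\sr(A)\le57m$, whatever $d$ and $N$.
  Since $p_\infty=0$, periodic gains stabilize every controllable plant over the
  same network.
\end{ex}

\section{Conclusions}
\label{sec:conclusions}
For i.i.d.\ delays and dropouts, we have determined, up to an absolute constant,
the largest spectral radius of a single-input plant of given order which linear
memoryless SBC can stabilize in mean square. The limit depends on the horizon
only through $\min(n,N)$, up to that constant. For first-order plants and small
$r_1$, we have found the best bound in terms of $r_1$. We have not optimized the
constant $40$, and we do not know whether the factor $m$ is needed. Our proof
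gives no numerical value for $r_*$; whether one can take $r_*=1$ remains open.

\begin{thebibliography}{10}
\bibitem{quejur} D.~E. Quevedo and I.~Jurado, ``Stability of sequence-based
  control with random delays and dropouts,'' arXiv:1311.1568, 2013.
\bibitem{fishek} J.~Fischer, A.~Hekler, M.~Dolgov, and U.~D. Hanebeck, ``Optimal
  sequence-based LQG control over TCP-like networks subject to random
  transmission delays and packet losses,'' arXiv:1211.3020, 2012.
\bibitem{fisdol} J.~Fischer, M.~Dolgov, and U.~D. Hanebeck, ``On stability of
  sequence-based LQG control,'' in \emph{Proc. IEEE Conf. Decis. Contr.}, 2013.
\bibitem{grupan} L.~Gr\"une, J.~Pannek, and K.~Worthmann, ``Ensuring stability
  in networked systems with nonlinear MPC for continuous time systems,''
  arXiv:1203.6785, 2012.
\bibitem{optdel} ``Optimal delay compensation in networked predictive control,''
  arXiv:2512.11492, 2025.
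\bibitem{suli} W.~Su, J.~Li, and J.~Lu, ``Mean-square input-output stability and
  stabilizability of a networked control system with random channel induced
  delays,'' preprint.
\bibitem{levmay} S.~A. Levin and R.~M. May, ``A note on difference-delay
  equations,'' \emph{Theor. Popul. Biol.}, vol.~9, pp.~178--187, 1976.
\bibitem{kurukl} S.~A. Kuruklis, ``The asymptotic stability of
  $x_{n+1}-ax_n+bx_{n-k}=0$,'' \emph{J. Math. Anal. Appl.}, vol.~188,
  pp.~719--731, 1994.
\bibitem{insste} T.~Insperger and G.~St\'ep\'an, ``Act-and-wait control concept
  for discrete-time systems with feedback delay,'' \emph{IET Control Theory
  Appl.}, vol.~1, pp.~553--557, 2007.
\bibitem{comtet} L.~Comtet, \emph{Advanced Combinatorics}. Reidel, 1974.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:signed}}
\label{app:signed}
\emph{Step 1: Orthogonal functions.} For $i\in\N$ with $r_i>0$, let
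$\phi_i(\tau)\eq\ind\{\tau\ge i\}/r_i$ and $\psi_i\eq\phi_i-\phi_{i-1}$, where
$\phi_0\eq0$. Since $\E\{\phi_i\phi_j\}=1/r_{\min(i,j)}$, the $\psi_i$ are
orthogonal, and $v_i\eq\E\psi_i^2$ satisfies
\begin{equation}
  \label{eq:v}
  v_1+\dots+v_i=1/r_i .
\end{equation}
A \emph{word} of length $k$ is a sequence $w=(w_1,\dots,w_k)$ of integers with
$1\le w_i\le i$ and $r_{w_i}>0$. Put
\begin{equation*}
  \psi_w\eq\prod_{i=1}^k\psi_{w_i}(\tau(k-i)),\qquad
  v_w\eq\E\psi_w^2=\prod_{i=1}^kv_{w_i}.
\end{equation*}
The $\psi_w$ of length $k$ are orthogonal. Let $H_k$ be their span, with
$H_0=\R$. For $\xi\in H_l$ and $\zeta\in H_k$, define
\begin{equation*}
  \xi\circ\zeta\eq\xi(\tau(k),\dots,\tau(k+l-1))\,
  \zeta(\tau(0),\dots,\tau(k-1)).
\end{equation*}
Then $\psi_w\circ\psi_{w'}=\psi_{ww'}$, where the concatenation $ww'$ is again a
word. Thus, $\xi\circ\zeta\in H_{k+l}$.

Call $s\in\{1,\dots,k-1\}$ a \emph{cut} of $w$ if $w_i\le i-s$ for all $i>s$.
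Call a non-empty word \emph{irreducible} if it has no cuts. If $w$ has length
$l$, the cuts of $ww'$ are $l$, the cuts of $w$, and the cuts of $w'$ increased
by $l$. Hence, each word is a concatenation of irreducible words in exactly one
way. (This parallels the factorization of permutations into indecomposable ones
\cite{comtet}.) Let $c_j$ be the sum of $v_w$ over the irreducible words of
length $j$.

\emph{Step 2: A lower bound on $c_j$.} We claim that
\begin{equation}
  \label{eq:cj}
  c_j\ge 4^{-j}/R_j,\quad\text{if $r_n\le r_1/2$, $j\ge n$ and $R_j>0$.}
\end{equation}
By \eqref{eq:v}, $v_2+\dots+v_n\ge1/(2r_n)$. Thus, some $t\in\{2,\dots,n\}$ has
$v_t\ge2^{-t}/r_n$. Let $k=\lceil (n-1)/(t-1)\rceil$. Consider the words of
length $j$ which have the letter $t$ at the $k$ positions
$\min(n,1+i(t-1))$, $1\le i\le k$, and a letter other than $1$ at every position
beyond $n$. A letter $t'$ at position $i$ excludes the cuts
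$i-t'+1,\dots,i-1$, so all these words are irreducible.

Their total weight is a product over the positions $i$. A prescribed position
contributes $v_t\ge2^{-t}/r_i$. A position beyond $n$ contributes
$1/r_i-1/r_1\ge1/(2r_i)$. Any other position contributes $1/r_i$. Therefore,
$c_j\ge2^{-tk-(j-n)}/R_j$. It remains to check that $tk\le2n$. This is clear for
$k=1$. For $k\ge2$, it follows from $tk\le2(k-1)(t-1)+2$ and
$(k-1)(t-1)\le n-2$.

\emph{Step 3: The signed measure.} Given reals $\beta_1,\beta_2,\dots$, let
$\beta_w$ be the product of the $\beta_j$ over the lengths $j$ of the
irreducible factors of $w$. Define
\begin{equation*}
  Z_k\eq\sum_{w\text{ of length }k}\beta_w\psi_w,\qquad
  \Lambda(\zeta)\eq\E\{Z_k\zeta\},\quad\zeta\in H_k .
\end{equation*}
Since $\Lambda(\psi_w)=\beta_wv_w$, we have
$\Lambda(\xi\circ\zeta)=\Lambda(\xi)\Lambda(\zeta)$. Let $\Phi_l$ be the sum of
all $\psi_w$ of length $l$. Unique factorization gives the formal identities
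\begin{align}
  \sum_{l\ge0}\Lambda(\Phi_l)z^l&=\Big(1-\sum_{j\ge1}\beta_jc_jz^j\Big)^{-1},
  \label{eq:gf1}\\
  \sum_{k\ge0}\E\{Z_k^2\}s^k&=\Big(1-\sum_{j\ge1}\beta_j^2c_js^j\Big)^{-1}.
  \label{eq:gf2}
\end{align}
Let $E_l\eq\prod_{i=1}^l\ind\{\tau(l-i)\ge i\}$. Then $E_l=R_l\Phi_l$ almost
surely, also when $R_l=0$.

Define $\gamma_j$ by
\begin{equation*}
  1-\sum_{j\ge1}\gamma_jz^j=\Big(\sum_{l=0}^{\nu}z^l/R_l\Big)^{-1}.
\end{equation*}
If all $\beta_j$ equal one, then \eqref{eq:v} gives $\Lambda(\Phi_l)=1/R_l$ for
$l\le\nu$. Hence, by \eqref{eq:gf1}, $\gamma_j=c_j\le1/R_j$ for $j\le\nu$. We now
choose
\begin{equation*}
  \beta_j=
  \begin{cases}
    1&\text{if $j\le\nu$,}\\
    \gamma_j/c_j&\text{if $\nu<j\le N$ and $R_j>0$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation*}
The second case occurs only if $\nu=n<N$, and then \eqref{eq:cj} applies. With
this choice, \eqref{eq:gf1} yields
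\begin{equation}
  \label{eq:emulate}
  \Lambda(E_l)=\ind\{l\le\nu\},\quad 0\le l\le N .
\end{equation}

Let $G\eq R_\nu^{-1/\nu}$. Then $1/R_l\le G^l$ for $l\le\nu$, and $1/R_l\ge G^l$
for $l\ge\nu$. As $j$ has $2^{j-1}$ compositions, $|\gamma_j|\le2^{j-1}G^j$.
Consequently, $\beta_j^2c_j\le G^j$ for $j\le\nu$ and, by \eqref{eq:cj},
$\beta_j^2c_j\le(16G)^j/4$ for $j>\nu$. At $s=1/(20G)$ we obtain
\begin{equation*}
  \sum_{j\ge1}\beta_j^2c_js^j\le\frac1{19}+\frac14\sum_{j\ge2}\Big(\frac45\Big)^j
  =\frac1{19}+\frac45<1,
\end{equation*}
so the series \eqref{eq:gf2} converges there.

\emph{Step 4: Averaging the loop.} Let
$Y(k)\eq X(k)\prod_{t=0}^{k-1}\ind\{\tau(t)\ge1\}$. By \eqref{eq:age} and
\eqref{eq:loop},
\begin{equation*}
  \begin{split}
    Y(k+1)={}&A\,\big(E_1\circ Y(k)\big)\\
    &+\sum_{l=0}^kBK_l\,\big((E_l\circ E_1-E_{l+1})\circ Y(k-l)\big),
  \end{split}
\end{equation*}
where $\circ$ acts entrywise. By induction, the entries of $Y(k)$ lie in $H_k$.
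Let $\mu(k)\eq\Lambda(Y(k))$, with $\mu(k)=0$ for $k<0$. Multiplicativity and
\eqref{eq:emulate} give $\mu(0)=I$ and
\begin{equation*}
  \mu(k+1)=A\mu(k)+BK_\nu\,\mu(k-\nu).
\end{equation*}
Moreover, $\|\mu(k)\|^2\le\E\{Z_k^2\}\,\E\|X(k)\|^2$. By the Cauchy--Schwarz
inequality, $\sum_k\mu(k)z^k$ converges absolutely for $|z|^2\le1/(20G)$. The
recursion shows that its sum is the inverse of $I-zA-z^{\nu+1}BK_\nu$.

\section{Proof of Lemma~\ref{lem:section}}
\label{app:section}
Replacing $f(z)$ by $f(sz)$ and $F$ by $sF$, we may take $s=1$. Then
$f(z)=\sum_kf_kz^k=\prod_{i=1}^M(1-\zeta_iz)$ with $|\zeta_i|\le1$, so that
$\sum_k|f_k|t^k\le e^{Mt}$ for $t\ge0$. Let $\lambda$ be an eigenvalue of $F$
with $\varrho=|\lambda|>1$. The terms of $f$ of degree at most $n$ add up to
$\det(I-zF)$, which vanishes at $1/\lambda$. Hence,
\begin{equation*}
  \begin{split}
    e^{-M/(\varrho-1)}&\le(1-1/\varrho)^M\le|f(1/\lambda)|
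    \le\sum_{k>n}|f_k|\varrho^{-k}\\
    &\le e^{-(n+1)}\sum_k|f_k|(e/\varrho)^k\le e^{-(n+1)+eM/\varrho}.
  \end{split}
\end{equation*}
Thus, $n+1\le(1+e)M/(\varrho-1)$. The claim follows, since $1+e<15/4$.

\section{Proof of Lemma~\ref{lem:periodic}}
\label{app:periodic}
Fix $j\in\N$ and let $w\eq(r_{jn}-r_{(j+1)n})\,r_{jn}^{\,j-1}$. We first show
that
\begin{equation}
  \label{eq:range}
  w\,\sr(A)^{2j}\le(13mj)^2 .
\end{equation}
Assume $w>0$. Let $\Q$ be the law under which the delays are independent,
$\tau(t)$ is conditioned on $jn\le\tau(t)<(j+1)n$ if $j$ divides $t$, and on
$\tau(t)\ge jn$ otherwise. Under $\Q$,
\begin{equation}
  \label{eq:agerange}
  jn\le\theta(k)\le\bar\theta\eq(j+1)n+j-2 .
\end{equation}
Let $X(k,t)$ be the solution of the loop started at time $t$ instead of $0$, and
let $\mu(k,t)$ be its mean under $\Q$. For $k\ge t$,
\begin{equation*}
  \mu(k+1,t)=A\mu(k,t)+\sum_l\Q\{\theta(k)=l\}BK_l\,\mu(k-l,t),
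\end{equation*}
and the coefficients have period $j$ in $k$. The conditions imposed on
$\tau(t),\dots,\tau(k-1)$ have probability at least $w^{\lceil(k-t)/j\rceil}$.
By Jensen's inequality,
\begin{equation*}
  \|\mu(k,t)\|^2\le w^{-\lceil(k-t)/j\rceil}\,\E\|X(k-t)\|^2 .
\end{equation*}
The series $\sum_{k\equiv i\ (\mathrm{mod}\ j)}\mu(k,t)z^{k-t}$, $0\le i,t<j$,
therefore converge for $|z|^{2j}<w$. By the recursion, they are the blocks of
the inverse of
\begin{equation*}
  D(z)\eq I-z\,S\otimes A-\sum_lz^{l+1}(S\,\Pi_lS^l)\otimes BK_l .
\end{equation*}
Here, $S$ is the $j\times j$ cyclic shift, $(Sy)_i=y_{i-1}$, and
$\Pi_l\eq\diag(\Q\{\theta(i)=l\})_{0\le i<j}$.

If $\omega^j=1$, conjugation by $\diag(\omega^i)\otimes I$ turns $D(z)$ into
$D(\omega z)$. Hence, $\det D(z)=f(z^j)$ for a polynomial $f$, which has no
zeros of modulus less than $\sqrt w$. In suitable state coordinates, $B$ has at
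most $m$ non-zero rows. At most $jm$ rows of $D$ then have degree above one, and
by \eqref{eq:agerange} their degree is at most $\bar\theta+1$. This gives
$\deg f\le n+m\bar\theta$. Also by \eqref{eq:agerange},
$D(z)=I-zS\otimes A+O(z^{jn+1})$. Since $\det(I-zS\otimes A)=\det(I-z^jA^j)$, we
have $f(\zeta)=\det(I-\zeta A^j)+O(\zeta^{n+1})$. Lemma~\ref{lem:section} and
$\bar\theta\le(j+1)(n+1)$ now yield
\begin{equation*}
  \sqrt w\,\sr(A)^j\le1+\tfrac{15}{4}\big(1+m(j+1)\big)\le13mj,
\end{equation*}
which is \eqref{eq:range}.

With $\sigma_j\eq\sr(A)^2r_{jn}$, inequality \eqref{eq:range} reads
$(\sigma_j-\sigma_{j+1})\sigma_j^{j-1}\le169m^2j^2$. By \eqref{eq:loss}, there is
a first index $J$ with $\sigma_J\le10$. Summing the differences over $j<J$ gives
\begin{equation*}
  \sigma_1\le10+169m^2\sum_{j\ge1}j^210^{1-j}\le266\,m^2 .
\end{equation*}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
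\emph{Part 1.} We may assume that $R_\nu>0$. There are three cases.

If $N\le n$, then $K_\nu=0$, and Lemma~\ref{lem:signed} gives
$\sr(A)^2R_\nu^{1/\nu}\le20$.

If $N>n$ and $r_n\le r_1/2$, consider $f(z)=\det(I-zA-z^{n+1}BK_n)$. Counting row
degrees as in Appendix~\ref{app:periodic} gives $\deg f\le n+mn$. By
Lemmas~\ref{lem:signed} and~\ref{lem:section},
\begin{equation*}
  \sr(A)R_n^{1/(2n)}\le\sqrt{20}\,\big(1+\tfrac{15}{4}(m+1)\big)\le40m .
\end{equation*}

If $N>n$ and $r_n>r_1/2$, then $R_n^{1/n}\le r_1<2r_n$, and
Lemma~\ref{lem:periodic} gives $\sr(A)^2R_n^{1/n}\le532m^2$.

\emph{Part 2.} Take $x(k)=[\,\xi(k)\ \cdots\ \xi(k-n+1)\,]^T$, where
\begin{equation*}
  \xi(k+1)=\lambda^\nu\xi(k+1-\nu)+u(k).
\end{equation*}
This plant is controllable, and its characteristic polynomial is
$z^n-\lambda^\nu z^{n-\nu}$. Emulation of the deadbeat law
$\kappa(x)=-\lambda^\nu x_\nu$ gives $u(k;t)=-\lambda^\nu\xi(k+1-\nu)$ if
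$k-t<\nu$, and $u(k;t)=0$ otherwise. For $k\ge\nu-1$, we thus have
\begin{equation*}
  \xi(k+1)=\lambda^\nu\,\ind\{\theta(k)\ge\nu\}\,\xi(k+1-\nu).
\end{equation*}
By \eqref{eq:age}, the two random factors are independent. Hence,
$\E\xi(k+1)^2=\lambda^{2\nu}R_\nu\,\E\xi(k+1-\nu)^2$, and the NCS is MSS.

\section{Proof of Theorem~\ref{thm:scalar}}
\label{app:scalar}
Write $r\eq r_1$. For Part 2, choose $c\in(-1,1)$ with $r(a-c)^2<1$, and $K$ with
$a+BK=c$. Under emulation, $e(k)\eq x(k+1)-cx(k)$ satisfies
$e(k)=(a-c)\ind\{\tau(k)=1\}e(k-1)$ for $k\ge1$. Thus, $\E e(k)^2$ decays
geometrically, and so does $\E x(k)^2$.

For Part 1, the substitution $x(k)\to(-1)^kx(k)$ allows us to take $a>0$. Suppose
that the claim is false. Then there is a sequence of MSS loops with $r\to0$ and
$a\ge1+r^{-1/2}$; the horizon, gains and distribution may all vary along it.
Below, $o(y)$ denotes $y$ times a quantity which tends to zero along this
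sequence, and inequalities are meant for all sufficiently late members.

\emph{Step 1: Two consequences of stability.} Put
\begin{equation*}
  b\eq a\sqrt r,\qquad\delta\eq b-1\ge\sqrt r,\qquad g_l\eq r^{(l+1)/2}BK_l .
\end{equation*}
Let $\Q$ be the law under which every delay is conditioned to be non-zero. Define
$P_l\eq\Q\{\theta(k)\ge l\}$, $F_l\eq\Q\{\tau(t)\le l\}$ and
$\pi_l\eq P_l-P_{l+1}=P_lF_l$. Note that $\pi_0=0$.

Let $h_k$ be $r^{k/2}$ times the mean of $X(k)$ under $\Q$. Then
$h_k^2\le\E X(k)^2$, and \eqref{eq:loop} gives $\sum_kh_kz^k=1/D(z)$, where
\begin{equation*}
  D(z)\eq1-bz-\sum_l\pi_lg_lz^{l+1}.
\end{equation*}
Since $\sum_kh_k^2<\infty$, the polynomial $D$ has no zeros in $|z|\le1$. In
particular, $D>0$ on $[0,1]$, and $D(1)>0$ means that
\begin{equation}
  \label{eq:mean}
  \delta<\bar g\eq-\sum_l\pi_lg_l\le
  \hat g\eq\Big(\sum_l\pi_lg_l^2\Big)^{1/2}.
\end{equation}

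Next, run the loop with $x(0)=1$ and $\tau(0)=0$, the later delays having the law
$\Q$. From now on, $\E$ and $\Var$ refer to this experiment, and
$\|y\|_2\eq(\E y^2)^{1/2}$. The scaled state $x_k\eq r^{k/2}x(k)$ satisfies
\begin{equation*}
  x_{k+1}=bx_k+u_k,\qquad u_k\eq g_{\theta(k)}x_{k-\theta(k)} .
\end{equation*}
Let $\eta^2\eq\sum_{k\ge1}\E x_k^2$. In the original loop, a packet with zero
delay supersedes all earlier ones. Between consecutive packets of this kind, the
state is therefore multiplied by i.i.d.\ factors. Their second moment is
$\sum_{k\ge1}(1-r)r^{k-1}\E x(k)^2=(1-r)\eta^2/r$, and stability requires it to
be less than one. Thus,
\begin{equation}
  \label{eq:renewal}
  \eta^2<r/(1-r).
\end{equation}
We will show that $\delta\to0$ and $\eta^2\ge\delta^2/(1-\delta^2)$. Since
$\delta^2\ge r$, this contradicts \eqref{eq:renewal}.

\emph{Step 2: The conditioned age is nearly constant.} Let $L\ge1$ be the last
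time at which packet $0$ is the latest one received. The event $\{L\ge l\}$ has
probability $P_l$. By \eqref{eq:mean}, some $F_l$ is positive, so $L$ is finite
and has the distribution $\{\pi_l\}$. Let $y_0=1$ and $y_{l+1}=by_l+g_l$. Then
$x_l=y_l$ for $l\le L+1$, whence
\begin{equation}
  \label{eq:ghat}
  \hat g=\|g_L\|_2\le\|y_{L+1}\|_2+b\|y_L\|_2\le(2+\delta)\eta .
\end{equation}
By \eqref{eq:renewal}, $\eta\to0$ and $\eta\le\delta+o(\delta)$. Hence,
\eqref{eq:mean} and \eqref{eq:ghat} give $\delta\to0$ and $\hat g\to0$.

The inputs after time $L$ come from packets $t\ge1$, so
\begin{equation*}
  \E\sum_{k>L}u_k^2=\sum_{t\ge1}\sum_l\pi_lg_l^2\,\E x_t^2=\hat g^2\eta^2 .
\end{equation*}
With $\zeta^2\eq\E\sum_{k>L}x_k^2\le\eta^2$, it follows that
\begin{equation*}
  \zeta^2-\|y_{L+1}\|_2^2=\E\sum_{k>L}(bx_k+u_k)^2
  \ge\zeta^2-2b\hat g\eta^2 .
\end{equation*}
Thus, $\|y_{L+1}\|_2=o(\delta)$. Returning to \eqref{eq:mean} and
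\eqref{eq:ghat}, we see that $\bar g$, $\hat g$, $\|y_L\|_2$ and $\eta$ all equal
$\delta+o(\delta)$. Since
$\|g_L+\delta\|_2^2=\hat g^2-2\delta\bar g+\delta^2$, we obtain
\begin{gather*}
  \|g_L+\delta\|_2=o(\delta),\qquad\|y_L-\delta\|_2=o(\delta),\\
  \E\sum_{1\le l<L}y_l^2\le\eta^2-\|y_L\|_2^2=o(\delta^2).
\end{gather*}
Let $d$ be the least $l\ge1$ with $y_l\ge\delta/2$. By the second relation, $d$
exists and $\{L<d\}$ has probability $o(1)$. By the third, so has $\{L>d\}$.
Therefore, $\pi_d\to1$ and
\begin{equation}
  \label{eq:atd}
  g_d=-\delta+o(\delta),\quad y_d=\delta+o(\delta),\quad
  \sum_{1\le l<d}y_l^2=o(\delta^2).
\end{equation}
Furthermore, $D(1-\delta/2)>0$ gives
\begin{equation*}
  (\delta-\delta^2)/2<\hat g\,(1-\delta/2)^d+\hat g\sqrt{1-\pi_d},
\end{equation*}
so that $d=O(1/\delta)$.

\emph{Step 3: An exact inequality.} Let $\mu_k\eq\E x_k$,
$\mu(z)\eq\sum_{k\ge1}\mu_kz^k$ and $W\eq\sum_{k\ge1}\Var x_k$. For $k\ge1$,
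$\mu_{k+1}=b\mu_k+P_kg_k+\sum_{l<k}\pi_lg_l\mu_{k-l}$, that is,
\begin{equation*}
  D(z)\mu(z)=y_1z+\sum_{l\ge1}P_lg_lz^{l+1}.
\end{equation*}
As in the Schur--Cohn test, consider $\Theta\eq z^{d+1}\overline{D}/D$, which has
modulus one on the unit circle. In $L^2$ of the circle, with normalized measure,
\begin{align*}
  J_1\eq-\langle\mu,\Theta\rangle&=-\langle D\mu,z^{d+1}/D\rangle
  =-\sum_{l\ge d}P_lg_lh_{l-d},\\
  J_0\eq\langle1,\Theta\rangle&=\langle D,z^{d+1}/D\rangle
  =-\sum_{l\ge d}\pi_lg_lh_{l-d}.
\end{align*}
The function $\mu$ is orthogonal to the constants and has squared norm
$\eta^2-W$. The Cauchy--Schwarz inequality, applied to $\mu$ and $\Theta-J_0$,
gives
\begin{equation}
  \label{eq:bessel}
  J_1^2\le(\eta^2-W)(1-J_0^2).
\end{equation}

\emph{Step 4: Ages other than $d$.} Define
\begin{equation*}
  \epsilon\eq P_{d+1},\qquad\epsilon'\eq\pi_{d-1},\qquad
  \Delta\eq(\epsilon+\epsilon')\delta+W/\delta .
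\end{equation*}
Then $\epsilon,\epsilon'\to0$ and $\Delta=O(\delta)$. For the ages below $d$,
summation by parts gives
\begin{equation*}
  \sum_{l<d}\pi_lg_l=\epsilon'y_d
  -\sum_{l=1}^{d-1}(\pi_l-\pi_{l-1}+\delta\pi_l)\,y_l .
\end{equation*}
Both factors of $\pi_l=P_lF_l$ are monotone, and
$F_{d-1}=\epsilon'/P_{d-1}\le2\epsilon'$. Hence, $\pi_l\le2\epsilon'$ for $l<d$,
and $\sum_{l=1}^{d-1}|\pi_l-\pi_{l-1}|\le4\epsilon'$. The coefficients of the
$y_l$ thus have Euclidean norm at most
$4\epsilon'+2\epsilon'\delta\sqrt d=O(\epsilon')$. By \eqref{eq:atd},
\begin{equation}
  \label{eq:early}
  \sum_{l<d}\pi_lg_l=\epsilon'\delta+o(\epsilon'\delta).
\end{equation}

For the ages above $d$, let $U\eq\sum_{l>d}P_lg_l^2$. The ratios
$P_{l+1}/P_l=1-F_l$ do not increase, so $P_{l+1}\le2\epsilon P_l$ for $l\ge d$.
The recursion for $h_k$ gives $|h_{k+1}-h_k|\le3\delta\max_{i\le k}|h_i|$, and
hence $|h_k-1|\le(1+3\delta)^k-1\le3\delta\,2^k$. By the Cauchy--Schwarz
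inequality,
\begin{equation}
  \label{eq:late}
  \sum_{l>d}\big(P_l|h_{l-d}-1|+P_{l+1}\big)|g_l|
  =O(\delta+\epsilon)\sqrt{\epsilon U}.
\end{equation}
On $\{L\ge l\}$ we have $u_l=g_l$, so
$P_lg_l^2\le2\Var u_l+2P_l(\E u_l)^2$. From $u_l=x_{l+1}-bx_l$ we get
$\sum_{l\ge1}\Var u_l\le(1+b)^2W$ and $|\E u_l|\le(1+b)\eta$. Thus,
$U=O(W+\epsilon\delta^2)$ and
$\sqrt{\epsilon U}\le\epsilon\delta+U/\delta=O(\Delta)$. The sum in
\eqref{eq:late} is therefore $o(\Delta)$.

\emph{Step 5: Conclusion.} Using \eqref{eq:atd}, \eqref{eq:early},
\eqref{eq:late}, $h_0=1$ and $P_l=\pi_l+P_{l+1}$, we find
\begin{equation*}
  J_0=\bar g+\epsilon'\delta+o(\Delta),\qquad
  J_1=\bar g+(\epsilon+\epsilon')\delta+o(\Delta).
\end{equation*}
Since $\bar g>\delta$ and $J^2\ge\delta^2+2\delta(J-\delta)$ for all real $J$,
\begin{equation*}
  J_0^2\ge\delta^2-o(\delta\Delta),\qquad
  J_1^2\ge\delta^2+2(\epsilon+\epsilon')\delta^2-o(\delta\Delta).
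\end{equation*}
As $J_0\to0$, inequality \eqref{eq:bessel} now yields
\begin{equation*}
  \begin{split}
    (1-\delta^2)\eta^2&\ge(1-J_0^2)\eta^2-o(\delta\Delta)
    \ge J_1^2+W/2-o(\delta\Delta)\\
    &\ge\delta^2+\delta\Delta/2-o(\delta\Delta)\ge\delta^2 .
  \end{split}
\end{equation*}
This is the contradiction announced in Step 1.

\section{Proof of Proposition~\ref{prop:clock}}
\label{app:clock}
Choose $K$ with $(A+BK)^n=0$, and let $k_0\eq N-n\ge0$. For $0\le t<N$, put
$s=\max(t,k_0)$ and
\begin{equation*}
  u(k;t)=
  \begin{cases}
    K(A+BK)^{k-s}A^{s-t}x(t)&\text{if $s\le k<N$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation*}
Repeat these gains with period $N$. No packet has a non-zero entry outside its
own period, so the transition matrices of successive periods are i.i.d.

The input vanishes before time $k_0$. Hence, $A^{k_0-t}x(t)=x(k_0)$ for
$0\le t\le k_0$. If $\theta(k_0)\le k_0$, induction shows that $u(k)=Kx(k)$ for
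$k_0\le k<N$, and so $x(N)=0$. The complementary event has probability
$R_{k_0+1}$. On it, each of the last $n$ inputs is zero or is one of the matrices
$K(A+BK)^i$, $i<n$, applied to a state $x(s)$ with $s\ge k_0$. Thus,
$|x(N)|\le C|x(k_0)|$, with $C$ independent of $N$, and
\begin{equation*}
  \E|x(N)|^2\le C^2\|A^{k_0}\|^2R_{k_0+1}\,|x(0)|^2 .
\end{equation*}
Since $R_l^{1/l}\to p_\infty$, condition \eqref{eq:loss} makes this factor less
than one for all large $N$. The growth within a period is bounded, so the NCS is
MSS.

\end{document}
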